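\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}

\title{\large\bf The Number of Blocks Needed for Universal Optimality\\ under the Two-dimensional Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the interference model with $t$ treatments, $a\times b$ blocks, undirectional side effects, no guard plots and type-H errors. Hedayat, Xu and Zheng characterized its universally optimal approximate designs. We ask how many blocks an exact design needs to attain their optimum. For $t=ab-2$ the number must be $\lambda t(t-1)/2$ with an integer $\lambda\ge ab/(3a+3b-8)$. When $a$ and $b$ exceed an absolute constant, every such number occurs. For square blocks the minimum is thus asymptotic to $t^{5/2}/12$. For $2\times b$ blocks with $t=2b-3$, order $t^3$ blocks are necessary, and this order is sufficient when $t$ is a prime power. We also find the exact minimum when $t=ab-1$ is a prime power larger than $8$, and for $(a,b,t)=(2,4,7)$.
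\end{abstract}

\section{Introduction}

A treatment in a field trial often acts on the adjacent plots as well as on its own. For blocks laid out in a line, optimal designs under such interference were studied by Kunert and Martin (2000), Kunert and Mersmann (2011) and Zheng (2015), who built on the approximate theory of Kushner (1997). Hedayat, Xu and Zheng (2017, 2020), henceforth HXZ, treated rectangular blocks. They characterized the universally optimal measures by linear equations and described the supporting arrays for type-H covariance.

An experiment has an integer number of blocks, and HXZ offer two routes from a measure to an exact design. One relabels a few arrays by a type I orthogonal array, which takes a multiple of $t(t-1)$ blocks. The other is an integer program. Their examples show that the second route can give smaller designs, but leave open how small a design can be. Rational optimal measures always scale to exact designs of some size; see Harman, Filov\'a and Rosa (2023) for this point in regression models. Small optimal designs for circular one-dimensional models were constructed by Bailey et al.\ (2017). For the two-dimensional model we know of no earlier result that determines the smallest size among all designs.

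Let $N(a,b,t)$ be the least number of blocks in an exact design that attains the approximate optimum under type-H errors. Our main result is that
\[
N(a,b,ab-2)=\binom t2\left\lceil\frac{ab}{3a+3b-8}\right\rceil ,\qquad t=ab-2,
\]
whenever $a$ and $b$ exceed an absolute constant, which we have not computed. The right side is a lower bound for every shape. So no constant multiple of $t(t-1)$ blocks is enough in general, although the optimality conditions consist of only $O(t^2)$ equations. The obstruction is arithmetic and comes from the unguarded boundary. The designs that meet the bound are not neighbor balanced. For a fixed large $a$ and growing $b$ they have order $t^2$ blocks, while the orthogonal array route needs order $t^3$.

These results concern exact attainment of the approximate optimum. A design with fewer blocks may still be highly efficient, and may be best among the designs of its own size.

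Section \ref{sec:notation} sets up the problem. Section \ref{sec:two} treats $t=ab-2$. Section \ref{sec:cubic} gives a cubic lower bound for blocks with two rows, and an upper bound for prime powers that matches it in order. Section \ref{sec:one} treats $t=ab-1$, and Section \ref{sec:examples} gives examples. The construction for the main theorem is in the appendix. Numbered statements of HXZ refer to the 2017 version. So do the corrections that we point out, which we have not checked against the journal version.

\section{Notations and formulations}\label{sec:notation}

A design $d$ assigns $t\ge2$ treatments to $n$ blocks of $p=ab$ plots, where $2\le a\le b$. The mean response of a plot is the sum of a block effect, the direct effect of its treatment, and the side effects of the treatments on the adjacent plots of its block. A side effect does not depend on direction. Blocks are uncorrelated and have a common covariance matrix of type-H, that is, of the form $cI+w1'+1w'$. Such a matrix only rescales the information, so we take it to be $I_p$.

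Let $M$ be the adjacency matrix of the $a\times b$ grid and $\omega=M1$ its vector of degrees. Put $\sigma=a+b$, $D=1'\omega=4p-2\sigma$ and $B_m=I_m-J_m/m$. Let $T_k$ be the $p\times t$ incidence matrix of block $k$, and let
\[
f_k=T_k'1,\qquad g_k=T_k'\omega,\qquad A=\sum_kT_k'MT_k .
\]
Thus $A_{ij}$ counts the adjacencies between treatments $i$ and $j$, with self-adjacencies counted twice. The information matrix for the direct effects is $C_d=C_{00}-C_{01}C_{11}^-C_{10}$, where
\[
C_{00}=\sum_kT_k'B_pT_k,\quad C_{01}=C_{10}'=A-\frac1p\sum_kf_kg_k',\quad C_{11}=\sum_kT_k'MB_pMT_k .
\]
For a measure on the set of arrays, the sums become weighted averages. Let $y^*$ be the largest trace of the information matrix of a measure. By Proposition 1 of HXZ, a measure is universally optimal in the sense of Kiefer (1975) exactly when that matrix is $y^*B_t/(t-1)$. We call an exact design \emph{universally optimal} if $C_d=ny^*B_t/(t-1)$, and write $N(a,b,t)$ for the least $n$ of such a design.

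For a single array $s$ with incidence matrix $T_s$, let $c_{sij}=\tr(B_tC_{ij})$ and
\[
q_s(x)=c_{s00}+2c_{s01}x+c_{s11}x^2=\|B_p(T_s+xMT_sB_t)\|^2,
\]
where the norm is the Frobenius norm. The next lemma is Theorem 3 of HXZ, with the factor $B_t$ restored as in Theorem 4 of Zheng (2015).

\begin{lemma}\label{lem:opt}
Fix $x$ and let $\Q$ be the set of arrays that maximize $q_s(x)$. Suppose the derivatives of $q_s$ at $x$, for $s\in\Q$, are neither all positive nor all negative. Then a design is universally optimal if and only if its arrays lie in $\Q$, $C_{10}+xC_{11}B_t=0$, and $C_{00}+xC_{01}B_t$ is completely symmetric.
\end{lemma}

\begin{proof}
Stack the matrices $B_p(T_k+xMT_kB_t)$ into $Z$. Let $P$ be the orthogonal projector onto the column space of the stacked matrices $B_pMT_k$. Then $C_d=Z'(I-P)Z$, so $\tr C_d\le n\max_sq_s(x)$. Equality holds exactly when all arrays lie in $\Q$ and $PZ=0$. The last condition is $C_{10}+xC_{11}B_t=0$, and it gives $C_d=C_{00}+xC_{01}B_t$. The same argument applies to measures. A measure on $\Q$ that is invariant under relabeling and has mean derivative zero attains equality. Hence $y^*=\max_sq_s(x)$, and the lemma follows since $C_d1=0$.
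\end{proof}

For $t\le p-2$, Theorem 4 of HXZ and its proof show that the hypothesis holds at $x=0$. There $\Q$ is the set $\Q^*$ of arrays whose treatment frequencies differ by at most one. Universal optimality then means that
\begin{equation}\label{eq:orth}
\text{all arrays lie in }\Q^*,\qquad C_{00}\text{ is completely symmetric},\qquad C_{01}=0 .
\end{equation}

We mostly meet designs in which each block contains every treatment once or twice. Let $R_{ij}$ be the number of blocks in which both $i$ and $j$ are doubled, and let $R_i=R_{ii}$. Give plot $u$ the \emph{weight} $\kappa-\omega_u$, where $\kappa=4$, or optionally $\kappa=3$ when $a=2$. With $\kappa=4$, corners have weight 2, other boundary plots have weight 1, and interior plots have weight 0. With $\kappa=3$, corners have weight 1 and other plots have weight 0. Let $E_j$ be the total weight of the plots receiving $j$. Let $X_{ij}\ge0$ be the part of $E_j$ that comes from blocks in which $i$ is doubled. Expanding $\sum_kf_kf_k'$ and $\sum_kf_kg_k'$ gives
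\begin{align}
(C_{00})_{ii}&=n(1-1/p)+R_i(1-3/p),\nonumber\\
p(C_{00})_{ij}&=-(n+R_i+R_j+R_{ij})\qquad(i\ne j),\label{eq:c00}\\
p(C_{01})_{ij}&=pA_{ij}-\kappa(n+R_i+R_j+R_{ij})+E_j+X_{ij}\qquad(\text{all }i,j),\label{eq:c01}\\
(C_{01}1)_i&=G_i-(n+R_i)D/p,\qquad G_i:=(A1)_i=\kappa(n+R_i)-E_i.\label{eq:row}
\end{align}

\section{The case of $t=p-2$}\label{sec:two}

\begin{theorem}\label{thm:main}
Let $t=ab-2$ and $\lambda_0=\lceil ab/(3a+3b-8)\rceil$.

$(i)$ Every universally optimal design has $n=\lambda t(t-1)/2$ blocks for an integer $\lambda\ge\lambda_0$.

$(ii)$ There is an absolute constant $a_0$ such that, if $b\ge a\ge a_0$, a universally optimal design exists for every such $n$.
\end{theorem}

\begin{proof}[Proof of $(i)$]
Each array in $\Q^*$ doubles two treatments. By (\ref{eq:c00}), $C_{00}$ is completely symmetric exactly when every pair is doubled in the same number $\lambda$ of blocks. Then $n=\lambda t(t-1)/2$ and $R_i=\rho:=\lambda(t-1)$. Take $\kappa=4$. Since $n+\rho=\rho p/2$, equation (\ref{eq:row}) gives
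\begin{equation}\label{eq:GE}
G_j=\rho(2p-\sigma),\qquad E_j=\rho\sigma .
\end{equation}
Let $\nu_j$ be the number of blocks in which $j$ is doubled on nonadjacent plots, so that $A_{jj}=2(\rho-\nu_j)$. Put $\alpha=\lambda(2p-2-\sigma)$. We have $4(n+2\rho+\lambda)=\lambda(2p^2-2p-8)$ and $4(n+3\rho)=\rho(2p+8)$. So, given (\ref{eq:GE}), the condition $C_{01}=0$ is equivalent to
\begin{align}
X_{jj}&=2p\nu_j-\rho(\sigma-8),\label{eq:diag}\\
X_{ij}&=\lambda(3\sigma-8)-p(A_{ij}-\alpha)\qquad(i\ne j).\label{eq:off}
\end{align}
Also, by (\ref{eq:GE}),
\begin{equation}\label{eq:excess}
\sum_{i\ne j}(A_{ij}-\alpha)=2\nu_j .
\end{equation}
If $\sigma\le8$, then $ab\le\sigma^2/4\le3\sigma-8$ and $\lambda_0=1$. If $\sigma>8$, then (\ref{eq:diag}) forces $\nu_j>0$. By (\ref{eq:excess}), some $A_{ij}$ with $i\neq j$ is at least $\alpha+1$. For this pair, (\ref{eq:off}) and $X_{ij}\ge0$ give $\lambda(3\sigma-8)\ge p$.
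\end{proof}

Part $(ii)$ is proved in the appendix. For $a=b\to\infty$ the theorem gives $N(a,a,a^2-2)\sim t^{5/2}/12$.

Call a design \emph{neighbor balanced} if $A$ is completely symmetric. Any design obtained by relabeling arrays with a type I orthogonal array of strength two has this property. The property turns out to be costly.

\begin{corollary}
Let $t=ab-2$ and $a\ge9$. A neighbor balanced universally optimal design has
\[
n\ge\binom t2\max\left\{\frac{ab}{a+b-4},\ \frac b{a-4}\right\}.
\]
Hence it has at least $(3-o(1))N(a,b,t)$ blocks as $a\to\infty$. For fixed $a\ge\max(a_0,9)$ and $b\to\infty$, it has at least order $t^3$ blocks, whereas $N(a,b,t)$ has order $t^2$.
\end{corollary}

\begin{proof}
By (\ref{eq:excess}), $2\nu_j=\ell(t-1)$ for an integer $\ell$. Since $0\le X_{jj}\le4\rho$, equation (\ref{eq:diag}) gives $\lambda(\sigma-8)\le\ell p\le\lambda(\sigma-4)$. Thus $\ell\ge1$ and $\lambda\ge p/(\sigma-4)$. Subtracting $\lambda b$ gives $0<\lambda(a-8)\le(\ell a-\lambda)b\le\lambda(a-4)$, so $\lambda\ge b/(a-4)$. The comparisons follow from Theorem \ref{thm:main}.
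\end{proof}

\section{Designs that need order $t^3$ blocks}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
$(i)$ If $a=2$, $b\ge4$ and $t=p-3$, then $N(a,b,t)\ge pt(t-1)/84$.

$(ii)$ For any $a$ and $b$, if $t\le p-2$ is a prime power, then $N(a,b,t)\le(16p+2)t(t-1)$.

In particular, $N(2,b,2b-3)$ has exact order $t^3$ along prime powers $t=2b-3$.
\end{theorem}

\begin{proof}
$(i)$ Each array in $\Q^*$ doubles three treatments. By (\ref{eq:orth}) and (\ref{eq:c00}), $R_{ij}$ has a common value $\lambda\ge1$ for $i\ne j$. Hence $R_i=\lambda(t-1)/2$ and $n=\lambda t(t-1)/6$. Take $\kappa=3$. By (\ref{eq:row}) the $E_j$ are equal, so $E_j=4n/t$. Now (\ref{eq:c01}) reads
\[
6(pA_{ij}+X_{ij})=\lambda(3p^2-7p-2)\qquad(i\ne j).
\]
So $6X_{ij}+2\lambda$ is a positive multiple of $p$. Since $\sum_iX_{ij}=3E_j=2\lambda(t-1)$, some $X_{ij}$ with $i\ne j$ is at most $2\lambda$. Therefore $14\lambda\ge p$.

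$(ii)$ The number $pc_{s01}=p\tr(T_s'MT_s)-f'g$ is an integer. For $s\in\Q^*$, exchanging the treatments of two plots changes the trace by at most 16 and $f'g$ by at most 2. Up to relabeling, any two arrays of $\Q^*$ are connected by such exchanges. The values $c_{s01}$ on $\Q^*$ are not all of one strict sign. So either some array has $c_{s01}=0$, or two arrays have $pc_{s01}=k>0$ and $pc_{s'01}=-k'<0$ with $k+k'\le16p+2$. Take the single array in the first case, and $k'$ copies of $s$ with $k$ copies of $s'$ in the second. Relabel these by all $t(t-1)$ affine permutations of the field of order $t$. Then $C_{00}$ and $C_{01}$ are completely symmetric. The latter has zero column sums and zero trace, so (\ref{eq:orth}) holds.
\end{proof}

\section{The case of $t=p-1$}\label{sec:one}

Here the orthogonal array route turns out to be best possible for prime powers, unless the block has only two rows.

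\begin{theorem}\label{thm:one}
Let $t=ab-1$.

$(i)$ If $a\ge3$ and $b\ge4$, then $N(a,b,t)\ge t(t-1)$, with equality if $t$ is a prime power.

$(ii)$ If $a=2$ and $b\ge4$, then $N(a,b,t)\ge t(t-1)/2$, with equality if $t$ is a prime power.

$(iii)$ If $(a,b)=(2,3)$ or $(3,3)$, no exact design is universally optimal.
\end{theorem}

In this section $L=2\sigma$, and $\kappa=4$ or $3$ according as $a\ge3$ or $a=2$. A \emph{corner domino} is a pair of adjacent plots with degrees $2$ and $\kappa-1$. Let $\Q_1$ be the set of arrays that contain all treatments and have the doubled one on a corner domino. Theorem 5 of HXZ gives $\Q_1$ as the support. It needs two corrections: for $a\ge3$ its value of $x^*$ must be doubled, and it fails for the two shapes in $(iii)$. We therefore prove what we use.

\begin{lemma}\label{lem:support}
If $b\ge4$, Lemma \ref{lem:opt} applies with $\Q=\Q_1$ and $x=-c_{s01}/c_{s11}$, $s\in\Q_1$. Moreover $0<x\le1/(2p-\kappa-1)$. If $(a,b)=(2,3)$ or $(3,3)$, it applies with an irrational $x$.
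\end{lemma}

\begin{proof}
Let $K=(I+xM)B_p(I+xM)$. Then $q_s(x)=\tr(T_s'KT_s)-1'K1/t$. Up to a term free of $s$, this is the sum of
\[
K_{uv}=2xM_{uv}+x^2(M^2)_{uv}-(1+x\omega_u)(1+x\omega_v)/p
\]
over the ordered pairs of distinct plots with the same treatment. Adjacent plots have $(M^2)_{uv}=0$, and other pairs have $(M^2)_{uv}\le2$. So for $0<x\le1/2$ the largest $K_{uv}$ is attained exactly on the corner dominoes. Its value is
\[
\varphi(x)=\{(2p-\kappa-1)x-1-2(\kappa-1)x^2\}/p .
\]
Every array repeats a treatment. Thus $\Q=\Q_1$ whenever $0<x\le1/(2p-\kappa-1)$, because then $\varphi(x)<0$.

For $s\in\Q_1$, with $V=\omega'B_p\omega$,
\[
c_{s01}=2-\frac{D+\kappa+1}p<0,\qquad c_{s11}=D-\frac{\|\omega\|^2+4(\kappa-1)}p-\frac Vt .
\]
If $a\ge3$, then $\|\omega\|^2=16p-7L+8$ and $V=L+8-L^2/p\le L-8$. Hence
\[
c_{s11}+(2p-5)c_{s01}=L-16+(2L+5)/p-V/t .
\]
This is positive for $L\ge16$, and also for $(a,b)=(3,4)$. If $a=2$, then $\|\omega\|^2=9p-20$, $V=4-16/p$ and
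\[
c_{s11}+(2p-4)c_{s01}=p-9+12/p-V/t,
\]
which is positive for $p\ge8$. This proves the claims for $b\ge4$.

For $(2,3)$ and $(3,3)$, take $x$ to be the smaller root of $\varphi$, namely $(2-\sqrt3)/2$ and $(13-\sqrt{145})/12$. Then $\Q$ contains $\Q_1$. It also contains the arrays whose only repetitions are two doubled corner dominoes. On $\Q_1$ the minimizers of $q_s$ are $15/101$ and $22/263$. They exceed $x$, so the derivative is negative. Arrays of the second kind have $c_{s01}=1/3$ and $2/9$, so their derivative is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Taking traces in $C_{10}+xC_{11}B_t=0$ shows that $x$ is rational if an exact universally optimal design exists. This proves $(iii)$. Now let $b\ge4$, and suppose a universally optimal design has fewer blocks than claimed.

\emph{Step 1: the matrices $C_{ij}$ are completely symmetric.} Put $u=C_{01}1$. We have $(C_{01})_{ii}=2R_i-\{G_i+(\kappa+1)R_i\}/p$. The diagonal of $C_{00}+xC_{01}B_t$ is constant, so by (\ref{eq:c00}) and (\ref{eq:row}),
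\begin{equation}\label{eq:const}
\Big\{1-\frac3p+x\Big(2-\frac{\kappa+1}p-\frac D{p^2}\Big)\Big\}R_i-x\Big(\frac1p+\frac1t\Big)u_i
\end{equation}
does not depend on $i$. The coefficient of $R_i$ is at least $1-3/p$.

Lemma \ref{lem:opt} also gives $C_{01}=-xB_tC_{11}$. Each block contributes to $(C_{11}1)_i$ a sum of at most five entries of $B_p\omega$. These entries lie in an interval of length at most 2 that contains 0. Hence $|u_i-u_j|\le10nx$. If $R_i\ne R_j$, it follows that $1-3/p\le20nx^2/t$, and so
\[
n\ge t(p-3)(2p-\kappa-1)^2/(20p).
\]
The right side exceeds $t(t-1)$ for $\kappa=4$, $p\ge12$. It exceeds $t(t-1)/2$ for $\kappa=3$, $p\ge8$. Thus all $R_i$ equal $\rho=n/t$.

By (\ref{eq:const}) and $1'u=0$ we get $u=0$. Then $C_{00}$ is completely symmetric, and $C_{01}=C_{01}B_t$ is a multiple of $B_t$. So $B_tC_{11}$ is a multiple of $B_t$, and the symmetric matrix $C_{11}$ is completely symmetric. Finally, (\ref{eq:row}) gives $G_i=\rho D$ and equal $E_i$. By (\ref{eq:c01}), $pA_{ij}+X_{ij}$ is constant over $i\ne j$.

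\emph{Step 2: two rows.} Put $m=t-1=p-2$. If $a=2$, then $0\le X_{ij}\le\rho<p$ for $i\ne j$, so these $X_{ij}$ are equal. Their sum over $j\ne i$ is $2\rho$. Hence $m$ divides $2\rho$, contrary to $\rho<m/2$.

\emph{Step 3: three or more rows.} Here $0<\rho<m$ and $0\le X_{ij}\le2\rho<2p$ for $i\ne j$. So $X_{ij}\in\{z,z+p\}$ for some integer $0\le z<p$, and correspondingly $A_{ij}\in\{\beta,\beta-1\}$ for some integer $\beta$. Fix $i$, and let $h$ be the number of $j\ne i$ with $X_{ij}=z+p$. The row sums of $X$ and $A$ give
\begin{equation}\label{eq:sums}
mz+ph=\rho(L-3),\qquad m\beta-h=\rho(D-2).
\end{equation}
Modulo $m$ we have $p\equiv2$, and (\ref{eq:sums}) yields $h\equiv3\rho$ and $\rho(L-9)\equiv0$.

The off-diagonal entries of $pC_{11}$ are equal integers. Their sum is
\[
n\{p(\|\omega\|^2-D)-D^2+\|\omega\|^2+12\}.
\]
The expression in braces is an integer polynomial in $p$ and $L$, with value $-56$ at $(p,L)=(2,9)$. Hence $56\rho\equiv0\pmod m$. Since $L-9$ is odd, $\rho$ has order 7 in $\Z_m$. Thus $m=7w$, $\rho=kw$ with $1\le k\le6$, and $7$ divides $L-9$. From $ab\equiv2$ and $a+b\equiv1\pmod7$ we get $a\equiv b\equiv4\pmod 7$.

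Now $h\equiv3\rho\not\equiv0\pmod m$, so $h\ge1$ and $p+z\le2\rho$. This leaves $(k,h)=(4,5w)$, $(5,w)$ and $(6,4w)$. In a block that doubles $i$, only three corners are available to the other treatments. Therefore $h(p+z)\le\rho(h+3)$. This inequality fails for $k=4$. It reads $2w+z\le13$ for $k=5$, and implies $w+z\le2$ for $k=6$. So $p\le44$, and $(a,b)$ is $(4,4)$ with $w=2$ or $(4,11)$ with $w=6$. Equation (\ref{eq:sums}) now determines $z$.
\begin{itemize}
\item For $(4,4)$ and $k=5$ we get $z=7$, contrary to $p+z\le2\rho$.
\item For $(4,4)$ and $k=6$ we get $z=2$, contrary to $w+z\le2$.
\item For $(4,11)$ we must have $k=5$. Then $z=13$, contrary to $2w+z\le13$.
\end{itemize}
This proves the lower bounds.

\emph{Step 4: attainment.} Let the treatments be the elements of a field. A design on $\Q_1$ with completely symmetric $C_{ij}$ satisfies the conditions of Lemma \ref{lem:opt}, by the choice of $x$. For $a\ge3$, relabel one array of $\Q_1$ by all affine permutations.

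For $a=2$ the order $t$ is odd. Take an array of $\Q_1$ with $0$ on the first column and $1,-1$ on the last. Relabel it by the maps $y\mapsto cy+e$, where $e$ is arbitrary and $c$ takes one value from each nonzero pair $\pm c$, as in the semibalanced arrays of Rao (1961). The sum of the relabelings of a matrix $S$ is completely symmetric whenever $\sum_yS_{y,y+\ell}$ is an even function of $\ell$. This holds if $S$ is symmetric. It also holds for $S=fg'$, because $f$ and $g$ are invariant under negation. So all $C_{ij}$ are completely symmetric, with $n=t(t-1)/2$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
HXZ give a design with 110 blocks for $(a,b,t)=(3,4,11)$. By Theorem \ref{thm:one}, no universally optimal design of any kind is smaller. The designs in their Examples 4 and 5, for $(2,3,5)$ and $(3,3,8)$, do not attain the approximate optimum, by part $(iii)$.
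\end{example}

\begin{example}
For $(a,b,t)=(2,4,7)$, multiply the array
\[
\begin{bmatrix}0&2&3&1\\0&4&5&6\end{bmatrix}
\]
by $1$, $2$ and $3$, and take all translates modulo 7. The resulting 21 blocks form a universally optimal design of minimum size. A type I orthogonal array would use 42.
\end{example}

\begin{example}
Theorem \ref{thm:main} gives $N(5,5,23)\ge506$ and $N(20,20,398)\ge316012$. We do not know whether these particular values are attained.
\end{example}

\begin{example}
No function of $t$ alone bounds $N(a,b,t)$. Let $a=2$, $t=3$ and $b\equiv1\pmod3$. An array in $\Q^*$ has one treatment that occurs once less than the other two. If it occupies $c$ corners, then $3f'g=3p^2-4p+2+3c$. So $\tr C_{01}=0$ requires $p$ to divide $\sum_k(2+3c_k)$, a positive number that is at most $14n$. Together with Theorem \ref{thm:cubic}$(ii)$, this gives $b/7\le N(2,b,3)\le192b+12$.
\end{example}

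\section{Appendix}

This section proves Theorem \ref{thm:main}$(ii)$. Lemma \ref{lem:graph} decides which treatments go on the boundaries, and Lemma \ref{lem:boundary} arranges them. This fixes $X$. Lemma \ref{lem:fill} fills the interiors so that $A$ is nearly right, and Lemma \ref{lem:switch} removes the remaining error with switches placed in advance. Reserving local structures to correct a random construction is the absorption idea of R\"odl, Ruci\'nski and Szemer\'edi (2006), used for designs by Keevash (2014). Correction by signed local trades goes back to Graver and Jurkat (1973). The exchange in Lemma \ref{lem:boundary} is in the style of Sauer and Spencer (1978).

The conditions (\ref{eq:orth}) are preserved under unions of designs, so we may assume $\lambda_0\le\lambda<2\lambda_0$. Throughout, $a$ is sufficiently large, $\varepsilon=1/a$, and all implied constants are absolute. With $n=\lambda t(t-1)/2$ and $\rho=\lambda(t-1)$, we have
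\[
\frac a6\le\lambda\le a\le\sqrt p,\qquad \frac p3\le\lambda\sigma\le\Big(\frac23+O(\varepsilon)\Big)p,\qquad \sigma=O(\varepsilon t),\qquad \varepsilon n\asymp t^2 .
\]
Identify the treatments with $\Z_t$, take $\kappa=4$, and put
\[
\nu=\Big\lceil\frac{\rho(\sigma-8)}{2p}\Big\rceil,\qquad y=2p\nu-\rho(\sigma-8)\in[0,2p),\qquad z=\lambda(3\sigma-8)-p\in[0,2p].
\]
The inequality $z\ge0$ is where $\lambda\ge\lambda_0$ enters. We shall choose $H=-H\subset\Z_t\setminus\{0\}$ of size $t-1-2\nu$, a number between $t/4$ and $3t/4$. Define
\begin{align*}
X(0)&=y,& X(c)&=z+p1_H(c)\quad(c\ne0),\\
A^*_{jj}&=2(\rho-\nu),& A^*_{ij}&=\alpha+1-1_H(j-i)\quad(i\ne j),
\end{align*}
where $\alpha=\lambda(2p-2-\sigma)$. Then $\sum_cX(c)=2\rho\sigma$, and the rows of $A^*$ sum to $\rho(2p-\sigma)$.

It suffices to build a design on $\Q^*$ in which each pair of treatments is doubled in $\lambda$ blocks, $X_{ij}=X(j-i)$ and $A=A^*$. Indeed, then $E_j=\frac12\sum_iX_{ij}=\rho\sigma$, and (\ref{eq:GE}), (\ref{eq:diag}) and (\ref{eq:off}) all hold.

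\begin{lemma}\label{lem:graph}
For a suitable $H$ there is a loopless multigraph on $\Z_t$, with edge multiplicities $\Gamma(c,c')\le203$, such that each vertex $c$ has degree $X(c)$ and, for each $\ell\ne0$,

$(a)$ $\sum_c\Gamma(c,c+\ell)=2\lambda\sigma$;

$(b)$ $\Gamma(c,c+\ell)\ge2$ for at least $4\lambda+2$ values of $c$.
\end{lemma}

\begin{proof}
We use the inequality of McDiarmid (1989) in the following form. Suppose a function of $O(t)$ independent variables changes by $O(1)$ when one variable changes. Then it lies within $t^{2/3}$ of its mean, except with probability $\exp(-\Omega(t^{1/3}))$. This allows a union bound over $O(t^3)$ such functions.

\emph{The set $H$.} Include each pair $\{c,-c\}$ with $c\ne-c$ independently with probability $\eta=(t-1-2\nu)/t$. Add $t/2$ if $t$ is even, and then add or delete $O(t^{2/3})$ pairs to get the right size. We obtain a set $H$ with these properties.
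\begin{itemize}
\item $|H\cap(H+\ell)|=\eta^2t+O(t^{2/3})$ for all $\ell\ne0$.
\item For all $u,r,\ell$, there are $\Omega(t)$ values of $m$ for which $m$, $m+r$, $2m-u$ and $2m-u+\ell$ all lie in $H$.
\item If $t$ is even, $H$ has $|H|/2+O(t^{2/3})$ odd elements.
\end{itemize}
For the second property, the four elements lie in $H$ with probability at least $\eta^4$, apart from $O(1)$ values of $m$.

\emph{A slightly deficient graph.} Let $Y(c)=\max\{X(c)-t^{3/4},0\}$ and $S=\sum_cY(c)$. Then $Y(c)\le3p$ and $S\ge t^2/5$. Also $S=2\rho\sigma-\Lambda$, where $\Lambda=\sum_c\min\{X(c),t^{3/4}\}\asymp t^{7/4}$.

\emph{Mark} each ordered pair $(c,c')$ of distinct vertices independently with probability $Y(c)Y(c')/(200S)$. This probability is below 1, and it is bounded away from 0 for $c,c'\in H$. Each mark contributes 100 edges between $c$ and $c'$. The expected degree of $c$ is $Y(c)+O(1)$. By the first property of $H$, the expected sum in $(a)$ is
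\[
S^{-1}\sum_cY(c)Y(c+\ell)=S/t+O(t^{2/3})=2\lambda\sigma-\Lambda/t+O(t^{2/3}).
\]
So we can fix the marks with the following properties.
\begin{itemize}
\item Vertex $c$ lacks $\min\{X(c),t^{3/4}\}+O(t^{2/3})$ edge ends. This number is nonnegative, because $c$ is isolated if $Y(c)=0$.
\item Each sum in $(a)$ falls short by $\Lambda/t+O(t^{2/3})>0$.
\item For all $u,r$ and $\ell\ne0$, there are $\Omega(t)$ values of $m$ for which both $(m,2m-u)$ and $(m+r,2m-u+\ell)$ are marked.
\item For each $\ell\ne0$, there are $\Omega(t)$ marked pairs $(c,c+\ell)$.
\end{itemize}

\emph{Requests.} Say that the edge $\{c,c+\ell\}$ has length $\pm\ell$. Condition $(a)$ asks for $2\lambda\sigma$ edges of each length, except for $\lambda\sigma$ edges of length $t/2$ when $t$ is even. The total is $\rho\sigma=\frac12\sum_cX(c)$. So there are twice as many missing ends as missing edges. We group them into \emph{requests} $(\ell,u,v)$, each made of one missing edge of length $\pm\ell$ and missing ends at $u$ and $v$. We require that $2r=\ell+v-u$ have a solution $r\in\Z_t$.

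For odd $t$ any grouping will do. Let $t$ be even. In every multigraph on $\Z_t$, the degree sum over the odd vertices has the parity of the number of edges of odd length. Our targets obey the same rule. By the symmetry of $X$, both target numbers are even if $t/2$ is even. If $t/2$ is odd, they are congruent modulo 2 to $X(t/2)=\lambda(3\sigma-8)$ and to $\lambda\sigma$, which have equal parity. Hence the missing ends at odd vertices and the missing edges of odd length are equal in number modulo 2. There are $(1+o(1))\Lambda/4$ such edges, and $(1+o(1))\Lambda/2$ missing ends in each parity class. Give each of these edges one end from each class, and pair the remaining ends within their classes. This is a valid grouping.

\emph{Serving the requests.} Treat the requests in turn. For $(\ell,u,v)$, choose $m$ so that $(m,c)$ and $(m+r,c+\ell)$ are marks not used before, where $c=2m-u$. Delete one edge of each mark and add the edges
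\[
\{m,u\},\qquad\{m+r,v\},\qquad\{c,c+\ell\}.
\]
Since $c+\ell=2(m+r)-v$, the first two have the same lengths as the deleted edges. The net effect is one more edge of length $\pm\ell$ and one more end at each of $u$ and $v$.

A mark $(m,c)$ can only be used by a request with an end at $2m-c$. Each vertex occurs in $O(t^{3/4})$ requests, so earlier requests exclude $O(t^{3/4})$ values of $m$. Each length also occurs in $O(t^{3/4})$ requests, so we may insist that the third edge differs from all earlier third edges. As $\Omega(t)$ values of $m$ were available, every request can be served.

An edge is added at most twice in the first two roles and at most once in the third. Its multiplicity is thus at most 203. Every mark keeps at least 99 edges, and $\lambda\le\sqrt p$, so $(b)$ holds.
\end{proof}

Assign $\lambda$ empty blocks to each pair $\{i,i'\}$. These will be the blocks that double $i$ and $i'$.

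\begin{lemma}\label{lem:boundary}
The boundary plots can be filled so that $X_{ij}=X(j-i)$ and the following hold. No boundary contains a treatment twice, or both doubled treatments of its block, or a doubled treatment at a corner. Each pair of treatments is adjacent $O(t)$ times on the boundaries.
\end{lemma}

\begin{proof}
For the blocks of $\{i,i'\}$, give treatment $j$ a supply of $\Gamma(j-i,j-i')$ tokens. There are $2\lambda\sigma$ tokens in all. By Lemma \ref{lem:graph}$(b)$, we can fill the $4\lambda$ corners with distinct treatments other than $i$ and $i'$, at two tokens each. The remaining tokens go one each to the $\lambda(2\sigma-8)\ge t/2$ other boundary plots. Every such arrangement gives
\[
X_{ij}=\sum_{i'\ne i}\Gamma(j-i,j-i')=X(j-i).
\]
In particular, each treatment lies on at most $\rho\sigma=O(t^2)$ boundary plots in the whole design.

Treat the pairs $\{i,i'\}$ in turn, with a large constant $K$. Call two treatments a \emph{heavy} pair if they are adjacent at least $Kt$ times on the boundaries already completed. A treatment has $O(t/K)$ heavy partners. Two plots of one boundary \emph{conflict} if they carry the same treatment, or carry $i$ and $i'$, or are adjacent and carry a heavy pair. Choose an arrangement of the non-corner tokens with the fewest conflicts.

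Any conflict involves a non-corner plot $P$. Exchange its treatment with that of a non-corner boundary plot $Q$ in another of the $\lambda$ blocks. Each treatment has at most 203 tokens. So only $O(\sigma+t/K)$ choices of $Q$ lie in the block of $P$ or leave a conflict at $P$ or $Q$. This is less than $t/2$ when $K$, and then $a$, are large. Some exchange would therefore reduce the number of conflicts, so there are none.

Each stage adds at most 406 adjacencies to a pair of treatments, and adds none to a heavy pair. The final counts are at most $Kt+406$.
\end{proof}

For $i\ne i'$, let $u_1,\dots,u_7$ be the first seven of $i+i'+1,\dots,i+i'+9$ that differ from $i$ and $i'$. Call $(i,i',j)$ \emph{admissible} if $i\ne i'$ and $j\notin\{i,i',u_1,\dots,u_7\}$. For fixed $i\ne i'$, nine values of $j$ are not admissible. For fixed $i\ne j$, at most eleven values of $i'$ are not admissible.

A \emph{cross} is a plot, its center, together with its four neighbors. A \emph{switch} of admissible type $(i,i',j)$ consists of two crosses in the interior of one block. The arms of the first carry $j,u_1,u_2,u_3$, and the arms of the second carry $u_4,\dots,u_7$. The centers carry $i$ and $i'$ in one of two possible orders. \emph{Flipping} the switch exchanges the centers.

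Let $\delta_i$ denote the $i$th unit vector. A flip that moves $i$ into the first cross adds to $A$ the matrix
\begin{equation}\label{eq:flip}
(\delta_i-\delta_{i'})(\delta_j+\zeta)'+(\delta_j+\zeta)(\delta_i-\delta_{i'})',
\end{equation}
where $\zeta=\delta_{u_1}+\delta_{u_2}+\delta_{u_3}-\delta_{u_4}-\dots-\delta_{u_7}$ depends only on $\{i,i'\}$. The opposite flip subtracts this matrix. Flips do not change $X$ or the treatment frequencies of a block.

\begin{lemma}\label{lem:switch}
Suppose a design contains, for each unordered pair $\{i,i'\}$ and each admissible $j$, five switches in each of the two orders. Suppose distinct switches are disjoint and nonadjacent. Let $\Delta$ be a symmetric integer matrix with zero diagonal, zero row sums and $|\Delta_{ij}|\le t$. Then some set of flips adds $\Delta$ to $A$.
\end{lemma}

\begin{proof}
View the positive and negative entries of $\Delta$ as red and blue multiple edges. Each vertex has equal red and blue degrees, so the edges split into closed walks of alternating colors. Orient each edge from its odd position in the walk to its even position, keeping its sign. This gives an integer matrix $\Phi$ with zero diagonal and zero row and column sums, such that $\Phi+\Phi'=\Delta$ and $|\Phi_{ij}|\le t$.

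We seek integers $w(i,i',j)=-w(i',i,j)$ that vanish on inadmissible triples and satisfy
\begin{equation}\label{eq:w}
\sum_jw(i,i',j)=0,\qquad\sum_{i'}w(i,i',j)=\Phi_{ij}.
\end{equation}
If $|w|\le5$, we can add $w(i,i',j)$ times the matrix (\ref{eq:flip}) for each unordered pair $\{i,i'\}$ and each $j$. The terms in $\zeta$ cancel by the first equation. By the second, the total is $\Phi+\Phi'=\Delta$.

\emph{A solution exists.} Call $(\delta_i-\delta_{i'})(\delta_j-\delta_{j'})'$ a rectangle if its four indices are distinct. We first write $\Phi$ as an integer combination of rectangles. Rectangles with $(i',j')=(1,2)$ clear the entries whose row and column are both outside $\{1,2\}$. The rectangles $(\delta_i-\delta_3)(\delta_1-\delta_2)'$ and their transposes then clear all rows and columns outside $\{1,2,3\}$. What is left is an integer multiple of
\[
(\delta_1-\delta_4)(\delta_2-\delta_3)'+(\delta_2-\delta_4)(\delta_3-\delta_1)'+(\delta_3-\delta_4)(\delta_1-\delta_2)' .
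\]
Next split each rectangle in two by writing $\delta_i-\delta_{i'}=(\delta_i-\delta_l)+(\delta_l-\delta_{i'})$. For all but 44 values of $l$, both $j$ and $j'$ are admissible with both $(i,l)$ and $(l,i')$. The first piece is represented by $w(i,l,j)=1$ and $w(i,l,j')=-1$, extended by antisymmetry, and the second likewise. Summing gives a solution of (\ref{eq:w}).

\emph{A bounded solution exists.} Take an integer solution that minimizes $\sum w^2$, and let $W=\max|w|$. For distinct $i,i',l$ put
\[
S_j=w(i,i',j)+w(i',l,j)+w(l,i,j),
\]
so that $\sum_jS_j=0$. Suppose $j\neq j'$ are admissible with all three pairs. Subtracting 1 from the three terms of $S_j$ and adding 1 to those of $S_{j'}$ preserves (\ref{eq:w}). Counting each unordered pair once, it changes $\sum w^2$ by $6-2(S_j-S_{j'})$. Hence $|S_j-S_{j'}|\le3$.

Average over all $j'$. At most 27 of them are exceptional, so $|S_j|\le3+O(W/t)$. Now fix an admissible $(i,i',j)$ and average over all $l$, of which at most 22 are exceptional. By (\ref{eq:w}),
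\[
\big|w(i,i',j)+(\Phi_{i'j}-\Phi_{ij})/t\big|\le3+O(W/t).
\]
Thus $W\le5+O(W/t)$. Since $W$ is an integer and $t$ is large, $W\le5$.
\end{proof}

\begin{lemma}\label{lem:fill}
The boundaries of Lemma \ref{lem:boundary} extend to a design on $\Q^*$ with the assigned doubled pairs that contains the switches of Lemma \ref{lem:switch} and satisfies $A_{jj}=A^*_{jj}$ and $|A_{ij}-A^*_{ij}|\le t$ for all $i,j$.
\end{lemma}

\begin{proof}
\emph{The doubled treatments.} For each $j$, choose $\nu$ of the $\rho$ blocks that double $j$. Its two copies will be nonadjacent in these blocks and adjacent in the others. This ensures $A_{jj}=A^*_{jj}$.

If $j$ is on the boundary and its copies must be adjacent, put the second copy on the interior neighbor of the first. This happens for at most one treatment in a block, and in at most $X_{jj}<2p$ blocks for each $j$. Put all other missing copies, singly or as dominoes, on interior plots that touch no filled plot.

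\emph{The switches.} At most $5t^3$ switches are required, and each treatment occurs in $O(t^2)$ of them. Each treatment is also doubled or on the boundary in only $O(t^2)$ blocks. Place the switches one at a time. Only $O(t^2)=O(\varepsilon n)$ blocks already contain one of the ten treatments of the current switch. At most $n/2$ blocks hold more than $10t^3/n=O(\varepsilon t)$ switches. Choose a block of neither kind. It has $O(\varepsilon t)$ filled plots, so there is room for two interior crosses that touch neither each other nor a filled plot.

The switches make a given pair of treatments adjacent $O(t)$ times. Indeed, for given $i$ and $j$, at most $10t$ switches have type $(i,i',j)$ for some $i'$. Also $j\in\{u_1,\dots,u_7\}$ for at most nine values of $i'$, each of which accounts for at most $10t$ switches. In summary:
\begin{itemize}
\item each block has $O(\varepsilon t)$ filled plots;
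\item each treatment has been placed in $O(\varepsilon n)$ blocks;
\item each pair of distinct treatments is adjacent $O(t)$ times so far.
\end{itemize}
Block $k$ has $\phi_k=t(1+O(\varepsilon))$ free plots and equally many unused treatments. Any bijection between them completes the block. By (\ref{eq:row}), every completion of the design has the same row sums as $A^*$.

\emph{Uniform completion.} Let $\bar A$ be the mean of $A$ under uniformly random bijections, and let $i\ne j$. A block in which both are unused contributes $(4/t)(1+O(\varepsilon))$ to $\bar A_{ij}$. A block in which exactly one is unused contributes $O(1/t)$. Hence
\[
\bar A_{ij}=4n/t+O(\varepsilon n/t)+O(t)=4n/t+O(t).
\]
Also $A^*_{ij}=4n/t+O(t)$. So $\Psi=A^*-\bar A$ is symmetric, with zero diagonal, zero row sums and entries $O(t)$. The implied constant may be too large for Lemma \ref{lem:switch}, so we bias the completion.

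\emph{Biased completion.} In each block choose greedily $s=\lfloor t/100\rfloor$ disjoint triples $(P_r,Q_r,U_r)$ of free plots, with $P_r$ adjacent to $U_r$. We require that there be no other adjacency among these plots, and none between them and a filled plot. Let $\theta=t^2/(2sn)$. Give the bijection $\pi$ the density
\[
\prod_{r=1}^s\Big[1+\theta\big\{\Psi_{\pi(P_r),\pi(U_r)}-\Psi_{\pi(Q_r),\pi(U_r)}\big\}\Big]
\]
with respect to the uniform distribution. Each factor is $1+O(\varepsilon)$, hence positive. Exchanging $\pi(P_r)$ and $\pi(Q_r)$ negates the $r$th expression in braces and fixes all the others. So the density has mean one. For the same reason, the $r$th factor can be dropped when computing the probability of an event that does not involve $P_r$ or $Q_r$.

Consider the probability that a given grid edge carries $\{i,j\}$. It can differ from its uniform value only if $i$ and $j$ are both unused and the edge contains some $P_r$ or $Q_r$. In that case only the $r$th factor matters. The rows of $\Psi$ sum to zero, and only $O(\varepsilon t)$ treatments are already placed. So the average of a row of $\Psi$ over the unused treatments, with $O(1)$ of them omitted, is $O(\varepsilon t)$. The probability therefore changes by
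\[
\frac{\theta\{2\Psi_{ij}+O(\varepsilon t)\}}{\phi_k(\phi_k-1)}\quad\text{for the edge }P_rU_r,\qquad
\frac{\theta\,O(\varepsilon t)}{\phi_k(\phi_k-1)}\quad\text{for the other edges at }P_r\text{ or }Q_r .
\]
For the other edges, we have averaged over the treatment at $U_r$. Sum over $r$ and over the $n(1+O(\varepsilon))$ blocks in which $i$ and $j$ are both unused. The mean of $A_{ij}$ becomes
\[
\bar A_{ij}+\Psi_{ij}+O(\varepsilon t)=A^*_{ij}+O(\varepsilon t),
\]
which is within $t/2$ of $A^*_{ij}$.

Complete the blocks independently. Then $A_{ij}$ is a sum of independent variables with values in $[0,8]$, and its mean is $O(\lambda t)=O(t^{3/2})$. By Bernstein's inequality it deviates from its mean by more than $t/2$ with probability $\exp(-\Omega(\sqrt t))$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}$(ii)$}]
Take the design of Lemma \ref{lem:fill}. Its interior plots have weight zero, so $X_{ij}=X(j-i)$ by Lemma \ref{lem:boundary}. The matrix $\Delta=A^*-A$ satisfies the hypotheses of Lemma \ref{lem:switch}. After the flips we have $A=A^*$, while $X$ and the doubled pairs are unchanged. Hence (\ref{eq:orth}) holds.
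\end{proof}

\bigskip
\noindent{\bf References}
\medskip

\begingroup
\setlength{\parindent}{-2.3em}\setlength{\leftskip}{2.3em}\setlength{\parskip}{2pt}

Bailey, R. A., Cameron, P. J., Filipiak, K., Kunert, J. and Markiewicz, A. (2017). On optimality and construction of circular repeated-measurements designs. {\it Statist. Sinica} {\bf 27} 1--22.

Graver, J. E. and Jurkat, W. B. (1973). The module structure of integral designs. {\it J. Combin. Theory Ser. A} {\bf 15} 75--90.

Harman, R., Filov\'a, L. and Rosa, S. (2023). The polytope of optimal approximate designs: extending the selection of informative experiments. arXiv:2307.03922.

Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs for the two-dimensional interference model. arXiv:1705.08074.

Hedayat, A. S., Xu, H. and Zheng, W. (2020). Optimal designs for the two-dimensional interference model. {\it J. Amer. Statist. Assoc.} {\bf 115} 1812--1821.

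Keevash, P. (2014). The existence of designs. arXiv:1401.3665.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In {\it A Survey of Statistical Design and Linear Models} (J. N. Srivastava, ed.). North-Holland, Amsterdam.

Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. {\it Ann. Statist.} {\bf 28} 1728--1742.

Kunert, J. and Mersmann, S. (2011). Optimal designs for an interference model. {\it J. Statist. Plann. Inference} {\bf 141} 1623--1632.

Kushner, H. B. (1997). Optimal repeated measurements designs: the linear optimality equations. {\it Ann. Statist.} {\bf 25} 2328--2344.

McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics 1989} 148--188. Cambridge Univ. Press.

Rao, C. R. (1961). Combinatorial arrangements analogous to orthogonal arrays. {\it Sankhy\=a Ser. A} {\bf 23} 283--286.

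R\"odl, V., Ruci\'nski, A. and Szemer\'edi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. {\it Combin. Probab. Comput.} {\bf 15} 229--251.

Sauer, N. and Spencer, J. (1978). Edge disjoint placement of graphs. {\it J. Combin. Theory Ser. B} {\bf 25} 295--302.

Zheng, W. (2015). Universally optimal designs for two interference models. {\it Ann. Statist.} {\bf 43} 501--518.

\endgroup
\end{document}
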